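# Private Optimization under Sharper-than-Quadratic Growth: The Optimal Dimension Dependence for All Lipschitz Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $(\varepsilon,\delta)$-private stochastic convex optimization when the population loss has $\kappa$-growth with $1<\kappa<2$. Let $\kappa^\star=\kappa/(\kappa-1)$. For constant $\varepsilon$, the adaptive algorithm of Asi, Levy and Duchi has excess loss about $n^{-\kappa^\star/2}(1+d/n)^{\kappa^\star/2}$. Under the same assumptions we obtain
$$n^{-\kappa^\star/2+o(1)}\,(1+d/n),$$
still without knowing the growth parameters, and we prove a matching lower bound for all $d\le n^2$. The losses are arbitrary Lipschitz convex functions. We assume no smoothness, no linear structure and no growth of the empirical loss. Our main tool is a mechanism that privately spreads influence evenly over the sample. It subsamples influential records more aggressively and prevents influential groups of records from appearing together. The mechanism is not computationally efficient.

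## 1 Introduction

In stochastic convex optimization (SCO), we observe $S_1,\dots,S_n$ drawn i.i.d. from $P$ and seek to
$$\operatorname*{minimize}_{x\in\mathcal X}\ f(x):=\mathbb E_{S\sim P}[F(x;S)],$$
where $\mathcal X\subset\mathbb R^d$ is convex and each $F(\cdot;s)$ is convex and $L$-Lipschitz. Under $(\varepsilon,\delta)$-differential privacy (DP), the worst-case rate is about $1/\sqrt n+\sqrt d/(n\varepsilon)$ [BFTT19, FKT20].

Faster rates are possible when $f(x)-f(x^\star)\ge\frac\lambda\kappa\|x-x^\star\|^\kappa$. Asi, Levy and Duchi [ALD21, Theorem 3] give an $(\varepsilon,\delta)$-DP algorithm that needs only a bound $\kappa\ge\underline\kappa>1$. With probability $1-\beta$, its excess loss is
$$\Big(\frac{L^\kappa}{\lambda}\Big)^{\frac1{\kappa-1}}\,\widetilde O\bigg(n^{-\kappa^\star/2}+(n\varepsilon)^{-\kappa^\star/2}\Big(\frac d{n\varepsilon}\Big)^{\kappa^\star/2}\bigg).\tag{1}$$
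They show that (1) is optimal for $\kappa\ge2$. For $\kappa<2$ their lower bound is one-dimensional, and they leave higher dimensions open.

We show that for every $\kappa\in(1,2)$, the exponent of $d/(n\varepsilon)$ in (1) can be lowered from $\kappa^\star/2$ to $1$, at the cost of an arbitrarily small power of $n$. For constant $\varepsilon$, and ignoring factors $n^{o(1)}$, the rates compare as follows.

| Regime | [ALD21] | This paper (upper and lower bound) |
|---|---|---|
| $n\le d\le n^2$ | $n^{-\kappa^\star/2}(d/n)^{\kappa^\star/2}$ | $n^{-\kappa^\star/2}\,(d/n)$ |
| $\kappa=5/4,\ d=n^{3/2}$ | $n^{-5/4}$ | $n^{-2}$ |
| $\kappa=5/4,\ d=n^{2}$ | $1$ | $n^{-3/2}$ |

For constant $\varepsilon$, the improvement thus covers the whole range in which privacy costs a polynomial factor.

The difficulty lies in the generality of the losses. Suppose a non-private estimator finds $x^\star$ within distance $r$. After averaging over subsamples, a *typical* record moves the estimate by only $r/\sqrt n$. If every record did so, Gaussian noise of norm about $r\sqrt{d/n}$ would ensure privacy and give our rate. However, the growth assumption gives no such bound for individual records. When $d\gg n$, the empirical loss can even have minimizers that are poor for the population [Fel16].

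Section 3 constructs a mechanism with error $O(r+r\sqrt{d/n})$ despite this. It uses three ideas.

1. An influential record is sampled less often and with a proportionally larger weight. This leaves the objective unbiased, and a weighted Parseval inequality forces the influence down.
2. The influence of a record may depend on a few other records, so reweighting it could reveal them. We therefore forbid influential groups from being sampled together. We do this in a way that is invisible once any member of the group is removed.
3. These choices depend on the data, but they are private. Privacy controls the nonnegative part of the loss up to a constant *factor*, which suffices to preserve growth.

Section 4 derives the adaptive excess loss bound, and Section 5 gives the lower bound. Complete proofs are in the appendices.

### 1.1 Related work

The closest result is (1). To our knowledge it is the best published rate under these assumptions. Su, Hu and Wang [SHW22] obtain the same exponent under the Tsybakov noise condition. Later work treats interpolation problems [ACCD22] and non-convex losses under the Kurdyka–Łojasiewicz condition [MUABG24]. Sample-and-aggregate [NRS07, TCKMS22] turns non-private distance $r$ into private distance about $r\sqrt d$. We save a factor of about $\sqrt n$ over this when $d\ge n$.

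Several of our tools come from elsewhere. Charging records individually and retiring them when their budget is spent appears in [FZ21, KMS21]. There a charge depends on one record and on public information, whereas ours depends on the whole dataset. We use the tree counters of [DNPR10, CSS11] and a multiplicative-weights potential. Our internal state satisfies a form of joint differential privacy [KPRU14].

The sampling law is Shearer's measure from the local lemma [She85]. Its existence for hypergraphs follows from the zero-freeness theorem of [GMPST24], and we include a short proof. The stability of subsample averages is studied in [SBW24], and regularization by an unsquared norm in [LKBCH25]. Splitting the loss into a linear part and a nonnegative part is taken from [CLY24]. Our lower bound combines fingerprinting [BUV14, KLSU19] with lattice smoothing [MR07].

## 2 Preliminaries

**Notation.** Norms are Euclidean and $\mathbb B$ is the unit ball. We write $A+i$ for $A\cup\{i\}$ and $A-i$ for $A\setminus\{i\}$, and we abbreviate the subscript $\{j\}$ to $j$. The letters $c,C$ denote absolute constants. The notation $\widetilde O$ hides powers of $\log(2nd/(\delta\beta))$. These powers and the hidden constants may depend on $\underline\kappa$ and on the exponent $\zeta$ introduced below.

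**Assumptions.** The set $\mathcal X$ is compact and convex with diameter $D$, and $x_0\in\mathcal X$ is a fixed point. Every $F(\cdot;s)$ is convex and $L$-Lipschitz. The point $x^\star$ minimizes $f$, and $f^\star=f(x^\star)$. We take $\varepsilon\in(0,1]$.

**Assumption 1** ($(\lambda,\kappa)$-growth)**.** For all $x\in\mathcal X$, $f(x)-f^\star\ge\frac\lambda\kappa\|x-x^\star\|^\kappa$.

Some point of $\mathcal X$ is at distance at least $D/2$ from $x^\star$, so Assumption 1 implies
$$D\le2(\kappa L/\lambda)^{1/(\kappa-1)}.\tag{2}$$

**Differential privacy.** Two laws are $(\varepsilon,\delta)$-indistinguishable if each gives every event at most $e^\varepsilon$ times its probability under the other, plus $\delta$. An algorithm is $(\varepsilon,\delta)$-DP if replacing one record gives indistinguishable output laws.

Besides (1) and the Laplace mechanism, our upper bound uses the following published results.

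* **(F1)** For $\delta\le n^{-2}$, there is an $(\varepsilon,\delta)$-DP algorithm for convex $L$-Lipschitz losses on a domain of diameter $R$ with expected excess loss at most $CLR\big(n^{-1/2}+\sqrt{d\log(1/\delta)}/(n\varepsilon)\big)$ [BFTT19].
* **(F2)** Running a $(\frac12,\delta)$-DP algorithm on $\lfloor\varepsilon n\rfloor$ of $n$ records, chosen uniformly without replacement, is $(\varepsilon,\delta)$-DP [BBG18].
* **(F3)** If $X_j$ are independent centered vectors with $\|X_j\|\le M$ and $\sum_j\mathbb E\|X_j\|^2\le V$, then for $u\ge1$ we have $\|\sum_jX_j\|\le C(\sqrt{Vu}+Mu)$ with probability at least $1-e^{-u}$ [Pin94].
* **(F4)** There are subgradients $g(s)\in\partial F(x^\star;s)$ with $\|g(s)\|\le L$ whose mean $\bar g$ satisfies $\langle\bar g,x-x^\star\rangle\ge0$ on $\mathcal X$ [Ber73; CLY24, Proposition 3].

## 3 Private localization by balancing influence

Throughout this section, fix $\zeta\in(0,1)$, $b>0$, $\delta\in(0,1)$ and $n\ge100$.

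**Theorem 1.** *There is a slope $\alpha=Ln^{2\zeta-1/2}\log^{O(1)}(n/\delta)$, with implicit constants depending only on $b$ and $\zeta$, such that the following holds. For every $r\ge Dn^{-b}$, Algorithm 1 is $(\frac12,\delta)$-DP. If*
$$f(x)-f^\star\ge\alpha\|x-x^\star\|\quad\text{for all }x\in\mathcal X\text{ with }\|x-x^\star\|>r,\tag{3}$$
*then with probability at least $3/4$ its output is within distance $7r(1+\sqrt{d/n})$ of $x^\star$.*

Condition (3) says that outside radius $r$, the slope of $f$ is slightly above the statistical noise level $L/\sqrt n$.

### 3.1 Subsampling with exclusions

Let $\mathcal K$ be a family of nonempty subsets of $[n]$. A set is *free* if it contains no member of $\mathcal K$. Let $\mathcal N_j$ consist of $j$ and all indices that share a member of $\mathcal K$ with $j$.

**Lemma 1.** *Let $m\ge1$. Suppose each index lies in at most $m$ members of $\mathcal K$, and let $0<q_j\le1/(8m)$ be given rates. There is a unique law of a random set $W\subset[n]$ with*
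$$\Pr(B\subset W)=\mathbf 1\{B\text{ is free}\}\prod_{j\in B}q_j\qquad\text{for all }B\subset[n].$$
*It has the following properties.*

1. *$W-i$ has the law defined by $(q_j)_{j\ne i}$ and $\{A\in\mathcal K:i\notin A\}$.*
2. *Keeping each element of $W$ independently with probability $p$ multiplies all rates by $p$.*
3. *The event $j\in W$ is independent of $W\setminus\mathcal N_j$. Over any set of indices no two of which share a member of $\mathcal K$, these events are mutually independent.*

Property 1 is what makes exclusions compatible with privacy. An exclusion involving $i$ has no effect on the joint law of the other records.

For a map $\Phi$ from subsets of $[n]$ to $\mathbb R^d$, define the joint influence of $B$ by
$$\partial_B=\sum_{A\subset B}(-1)^{|A|}\,\mathbb E\,\Phi(W\setminus A).$$
In particular, $\partial_i$ is the change in $\mathbb E\Phi(W)$ when record $i$ is deleted.

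**Lemma 2.** *Suppose also that $q_j\le1/(16m)$. Then $\partial_B=0$ unless $B$ is free, and for every $x\in\mathbb R^d$,*
$$\sum_{B\ne\emptyset}\frac{\|\partial_B\|^2}{\prod_{j\in B}(2q_j)}\le\mathbb E\|\Phi(W)-x\|^2.$$

### 3.2 The mechanism

**Parameters.** Let $k=\lceil(2b+1)/\zeta\rceil$ and $\ell=C_0\log(n/\delta)$, where $C_0$ is sufficiently large in terms of $k$. Put
$$\theta_1=1,\qquad\theta_{h+1}=\theta_h^2/\ell^9,\qquad m=1/\theta_{k+1},$$
$$q=\frac{n^{-\zeta}}{16m^2},\qquad p=\frac1{2m},\qquad\nu=\frac{Lm\ell^2}{qp^k\sqrt n},\qquad\alpha=m\nu n^\zeta.$$
Let $N$ be the smallest power of two with $N\ge mn^{2b+1}$. Since $m$ is a fixed power of $\ell$, the slope $\alpha$ has the form stated in Theorem 1.

**The non-private estimator.** For weights $w\in\mathbb R_+^n$, let $f_w(x)=\frac1n\sum_jw_jF(x;S_j)$. Set $T_0(w)=x_0$ and define recursively
$$Q_h(w)=\operatorname*{argmin}_{x\in\mathcal X}\big\{f_w(x)+2\nu\|x-T_h(w)\|\big\},\qquad T_{h+1}(w)=\mathbb E_\xi\,Q_h(\xi\circ w/p).$$
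Ties are broken by smallest norm. The $\xi_j$ are independent Bernoulli$(p)$ variables, and $\circ$ is the entrywise product. Our estimator is $T=T_k$. It takes values in $\mathcal X$ and ignores records of weight zero.

**States.** A state consists of levels $a_j\in[1,\sqrt n]$ and a family $\mathcal K$. It is *admissible* if every $j$ lies in at most $m$ members of $\mathcal K$ and has $|\mathcal N_j|\le m$. An admissible state defines $W$ through Lemma 1, with rates $q_j=q/a_j$. We put $w_j=\mathbf 1\{j\in W\}/q_j$ and $\Phi(W)=T(w)$. Call $j$ *retired* if $\{j\}\in\mathcal K$. Every other index has $\mathbb Ew_j=1$.

> **Algorithm 1: Influence balancing at radius $r$**
>
> Start with $a_j=1$ and $\mathcal K=\emptyset$. For $t=1,\dots,N$:
>
> 1. If the state is admissible, compute $\mu_t=\mathbb E\Phi(W)$ and the influences $\partial^t_B$. Otherwise set $\mu_t=x_0$ and $\partial_B^t=0$.
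> 2. For nonempty $A$, define the charge and cumulative charge
> $$c_A(t)=\frac n{Nr^2}\sum_{B\supset A}m^{|B|}\|\partial_B^t\|^2,\qquad Y_A(t)=\sum_{t'\le t}c_A(t').$$
> 3. For each $A$ with $1\le|A|\le k$ and each dyadic interval $I\subset[N]$ ending at $t$, form the *node value* $\sum_{t'\in I}c_A(t')+\mathsf N(0,\theta_{|A|}^2/\ell^2)$. Let $\widehat Y_A(t)$ be the sum of the node values in the binary decomposition of $[1,t]$.
> 4. Add $\{j\}$ to $\mathcal K$ if $\widehat Y_j(t)\ge\frac12\log n$. For $2\le|A|\le k$, add $A$ to $\mathcal K$ if $\widehat Y_A(t)\ge2\theta_{|A|}$.
> 5. Set $a_j=\sqrt n$ if $j$ is retired, and $a_j=\max\{1,e^{\widehat Y_j(t)}\}$ otherwise.
>
> Return the projection onto $\mathcal X$ of $\frac1N\sum_t\mu_t+\mathsf N(0,\frac{r^2}nI_d)$.

Only the final point is released. The accuracy analysis needs the following stronger privacy property.

**Proposition 1.** *On every dataset, all states are admissible with probability at least $1-e^{-\ell}$. If two datasets differ only in record $i$, then the joint laws of the output and all node values for sets $A\not\ni i$ are $(\frac12,6e^{-\ell})$-indistinguishable.*

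Let $\mathcal E(t)$ be the event that the state used in round $t$ is admissible and has $\sum_ja_j\le(\ell-k)n$. On this event, let $V_t=\mathbb E_W\|\Phi(W)-x^\star\|^2$.

**Proposition 2.** *Under (3), $\mathbb E[V_t\mathbf 1_{\mathcal E(t)}]\le4r^2$ for every $t$.*

*Sketch of the proof of Theorem 1.* By Lemma 2, the potential $\sum_je^{Y_j(t)}$ grows by $O(nV_t/(Nr^2))$ in round $t$. Proposition 2 then keeps the potential, and hence $\sum_ja_j$, of order $n$. So the estimator stays accurate on average over all rounds, and the final noise adds about $r\sqrt{d/n}$. Appendix A gives the details.

## 4 Improved rates for DP-SCO with growth

To adapt to $\lambda$ and $\kappa$, we try every plausible radius and privately select among the results. Fix $\underline\kappa\in(1,2]$ and $\zeta\in(0,1)$. We run Algorithm 1 with $b=1/(2(\underline\kappa-1))$ and with $\zeta'=\zeta(\underline\kappa-1)/2$ in place of $\zeta$.

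> **Algorithm 2: Adaptive algorithm for $\kappa$-growth**
>
> Split the sample into three equal parts.
>
> 1. On the first part, run the algorithm of [ALD21] to obtain one candidate.
> 2. Split the second part into $\widetilde O(1)$ batches of equal size $n_0$, and let $n_1=\lfloor\varepsilon n_0\rfloor$. For each $r\in\{D,D/2,D/4,\dots\}$ with $r\ge Dn_1^{-b}$, repeat the following $\lceil\log_2(3/\beta)\rceil$ times, using two fresh batches each time.
>    * Run Algorithm 1 on $n_1$ random records of the first batch, obtaining $z$.
>    * Run (F1) on the second batch over $\mathcal X\cap(z+R\mathbb B)$, where $R=7r(1+\sqrt{d/n_1})$.
>    * Add both outputs to the candidates.
> 3. On the third part, estimate $(f(z)-f(z'))/\|z-z'\|$ for all distinct candidates $z,z'$ by the Laplace mechanism. Return a candidate $z$ whose largest estimate is smallest.

**Theorem 2.** *Algorithm 2 is $(\varepsilon,\delta)$-DP. If $f$ has $(\lambda,\kappa)$-growth with $\underline\kappa\le\kappa\le2$, then with probability at least $1-\beta$ its excess loss is at most*
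$$\Big(\frac{L^\kappa}{\lambda}\Big)^{\frac1{\kappa-1}}\,\widetilde O\bigg(n^{-\kappa^\star/2}+(n\varepsilon)^{-\kappa^\star/2}\min\Big\{\Big(\frac d{n\varepsilon}\Big)^{\kappa^\star/2},\ n^\zeta\frac d{n\varepsilon},\ n^\zeta\sqrt d\Big\}\bigg).$$
*For $\kappa>2$, it satisfies (1).*

The first entry of the minimum recovers (1), and the second is our main improvement. The third gives vanishing error even in some dimensions $d\gg(n\varepsilon)^2$, where (1) is vacuous. The proof is in Appendix B.

## 5 Lower bounds

Let $\mathfrak M_n$ be the minimax expected excess loss of $(\varepsilon,\delta)$-DP algorithms on $\mathcal X=\mathbb B$, over convex $18$-Lipschitz losses with $(\frac16,\kappa)$-growth. Rescaling the loss and the domain gives other values of $L$ and $\lambda$.

**Theorem 3.** *For $\kappa\in(1,2]$, $\varepsilon\le1$ and $\delta\le1/(100n)$, there is $c_\kappa>0$, depending only on $\kappa$, such that*
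$$\mathfrak M_n\ge c_\kappa\,n^{-\kappa^\star/2}\Big(1+\frac{\min\{d,n^2\}}n\Big).$$

*Sketch of the proof.* We start from Gaussian mean estimation and restrict the mean to a lattice with spacing about $n^{-1/2}$. Interpolating the quadratic loss linearly between lattice points creates $\kappa$-growth. For a suitable lattice, $n$ samples cannot reliably detect the restriction, so fingerprinting still applies. See Appendix C.

Taking $\beta=n^{-\kappa^\star}$ and $\zeta$ arbitrarily small in Theorem 2 determines the minimax rate.

**Corollary 1.** *Fix $\kappa\in(1,2]$, $\varepsilon\in(0,1]$ and $\gamma>1$, and let $\delta=n^{-\gamma}$. Uniformly over $d\le n^2$,*
$$\mathfrak M_n=n^{-\kappa^\star/2+o(1)}(1+d/n).$$

## Discussion

For constant $\varepsilon$ and $d\le n^2$, privacy multiplies the statistical rate by essentially $1+d/n$ for every $\kappa\in(1,2]$, just as it does for strongly convex losses.

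Three questions remain. First, Algorithm 1 takes exponential time, whereas the algorithm of [ALD21] is efficient. Second, the powers of the logarithms grow quickly as $\zeta\to0$, and we do not know whether $n^\zeta$ can be replaced by a polylogarithm. Third, our bounds need not match when $\varepsilon$ is polynomially small or when $d>n^2$.

## A Proofs for Section 3

### A.1 Proof of Lemma 1

Define
$$Z_{\mathcal K}(E)=\sum_{I\supset E,\ I\text{ free}}\ \prod_{j\in I}(-q_j),\qquad Z_{\mathcal K}=Z_{\mathcal K}(\emptyset).$$
We claim that whenever every index lies in at most $m$ members of $\mathcal K$,
$$Z_{\mathcal K}>0\quad\text{and}\quad|Z_{\mathcal K}(E)|\le Z_{\mathcal K}/(2m)\ \text{ for }E\ne\emptyset.$$
We use induction on the size of the ground set. The empty ground set is trivial.

Fix an index $v$ and a set $E\ni v$. Let $\mathcal K'$ consist of the members avoiding $v$, on the ground set without $v$. If $\{v\}\in\mathcal K$, then $Z_{\mathcal K}=Z_{\mathcal K'}>0$ and $Z_{\mathcal K}(E)=0$.

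Otherwise, form $\mathcal K''$ by adding to $\mathcal K'$ the sets $A-v$ with $v\in A\in\mathcal K$, one at a time. Every intermediate family satisfies the degree bound. Adding a set $E'$ replaces $Z$ by $Z-Z(E')$, so the induction hypothesis gives
$$0<Z_{\mathcal K''}\le(1+\tfrac1{2m})^mZ_{\mathcal K'}\le2Z_{\mathcal K'}.$$
Hence $Z_{\mathcal K}=Z_{\mathcal K'}-q_vZ_{\mathcal K''}\ge\frac34Z_{\mathcal K'}>0$. Moreover,
$$|Z_{\mathcal K}(E)|=q_v|Z_{\mathcal K''}(E-v)|\le q_vZ_{\mathcal K''}\le Z_{\mathcal K}/(3m).$$
This proves the claim.

Now set $\Pr(W=B)=(-1)^{|B|}Z_{\mathcal K}(B)$. This is zero if $B$ is not free. For free $B$, it equals $\prod_{j\in B}q_j$ times the value of $Z$ for the family $\{A\setminus B:A\in\mathcal K\}$ on $[n]\setminus B$, so it is positive. Möbius inversion gives the stated inclusion probabilities, total mass one, and uniqueness.

Properties 1 and 2 follow by comparing inclusion probabilities. Property 3 follows because the inclusion probabilities factor over disjoint sets of indices whenever no member of $\mathcal K$ meets two of those sets. ∎

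### A.2 Proof of Lemma 2

Draw $W'$ with rates $2q_j$, and let $W=\{j\in W':\xi_j=1\}$ for independent fair bits $\xi_j$. Conditionally on $W'$,
$$\sum_{A\subset B}(-1)^{|A|}\,\mathbb E[\Phi(W\setminus A)\mid W']=\mathbb E\Big[\Phi(W)\prod_{j\in B}(2\xi_j-1)\Bigm|W'\Big]=:\widehat\Phi_B.$$
This identity is immediate for one coordinate, and it tensorizes.

The Fourier coefficient $\widehat\Phi_B$ vanishes unless $B\subset W'$. By Cauchy–Schwarz,
$$\|\partial_B\|^2\le\Pr(B\subset W')\,\mathbb E\|\widehat\Phi_B\|^2.$$
The probability is zero if $B$ is not free, and is $\prod_{j\in B}(2q_j)$ otherwise. Parseval's identity gives $\sum_{B\ne\emptyset}\|\widehat\Phi_B\|^2\le\mathbb E[\|\Phi(W)-x\|^2\mid W']$, which completes the proof. ∎

We record three consequences for Algorithm 1. We have $1/(2q_j)\ge2m\,a_j\cdot mn^\zeta$ and $\sum_{j\in B}a_j\le\prod_{j\in B}(2a_j)$. So in every admissible round, and for every $x\in\mathcal X$,
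$$\sum_ja_jc_j(t)\le\frac n{Nr^2}\,\mathbb E_W\|\Phi(W)-x\|^2.\tag{4}$$
The expectation is at most $D^2\le n^{2b}r^2$. Therefore, on every dataset,
$$c_A(t)\le\frac1m,\qquad\frac n{Nr^2}\sum_t\sum_{|B|>k}(2m)^{|B|}\|\partial_B^t\|^2\le\frac{n^{2b+1}}{(mn^\zeta)^{k+1}}\le\frac1m.\tag{5}$$

### A.3 Proof of Proposition 1

**Step 1: the charges are bounded.** Let $\mathcal G$ be the event that $|\widehat Y_A(t)-Y_A(t)|\le\theta_{|A|}$ for all $t$ and all $1\le|A|\le k$. For large $C_0$ we have $\log_2(2N)\le\ell/4$, so each error is Gaussian with variance at most $\theta_{|A|}^2/(4\ell)$. Thus
$$\Pr(\mathcal G^c)\le2N(n+1)^ke^{-2\ell}\le e^{-\ell}.$$

Work on $\mathcal G$ and write $Y_A=Y_A(N)$. Once $A$ enters $\mathcal K$, its charges vanish by Lemma 2. So $Y_A$ exceeds its threshold by at most $\theta_{|A|}+1/m$. Using (5) for $|A|=k+1$, we obtain
$$Y_A\le\ell\,\theta_{|A|}\qquad(1\le|A|\le k+1).\tag{6}$$
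A set $B\ni i$ has $2^{|B|-1}$ subsets containing $i$. Separating $|B|\le k$ from $|B|>k$ and using (5) gives
$$\sum_{A\ni i}Y_A\le2^kY_i+1/m\le\ell^2.\tag{7}$$
Every $A\in\mathcal K$ has $Y_A\ge\theta_{|A|}\ge\theta_k$. Hence $i$ lies in at most $\ell^2/\theta_k$ members of $\mathcal K$, and $|\mathcal N_i|\le1+k\ell^2/\theta_k\le m$. All states are therefore admissible on $\mathcal G$.

**Step 2: comparison with a null record.** We compare the real run with a *null run*, in which the loss of record $i$ is replaced by zero. Consider the transcript that lists, in this order:

1. all noise variables for sets $A\ni i$;
2. the node values for sets $A\not\ni i$, in order of time;
3. the final vector, before projection.

The first part has the same law in both runs. Each later entry is conditionally Gaussian, with the same variance in both runs and a mean determined by the dataset and the preceding transcript. We compare these means along a real transcript in $\mathcal G$, marking null quantities by $\perp$.

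In the null run, $T$ does not depend on $w_i$, so every set containing $i$ has zero charge. On $\mathcal G$, noise alone never reaches a threshold. The null state therefore has $\mathcal K^\perp=\{A\in\mathcal K:i\notin A\}$ and the same levels $a_j$ for $j\ne i$. It is admissible, and property 1 of Lemma 1 gives
$$\mu_t^\perp=\mu_t-\partial_i^t,\qquad\partial_B^{t,\perp}=\partial_B^t-\partial_{B+i}^t\quad(i\notin B).$$

Fix $A\not\ni i$ with $|A|=h\le k$. The terms of $c_A(t)$ with $B\ni i$ sum to $c_{A+i}(t)$ and vanish in the null run. Expanding the squares in the other terms gives
$$|c_A(t)-c_A^\perp(t)|\le c_{A+i}(t)+\frac{c_{A+i}(t)}m+2\sqrt{\frac{c_A(t)\,c_{A+i}(t)}m}.$$
Let $\Delta_A=\sum_t|c_A(t)-c_A^\perp(t)|$. By Cauchy–Schwarz, (6) and $1/m\le\theta_{h+1}$,
$$\Delta_A^2\le8Y_{A+i}\,(Y_{A+i}+Y_A/m)\le16\ell\,\theta_{h+1}Y_{A+i}.$$

The dyadic intervals form at most $\ell$ partitions of $[N]$. Summing squared mean differences divided by variances over all node values in the transcript, and using (7), we get at most
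$$\sum_{A\not\ni i}\frac{\ell^3\Delta_A^2}{\theta_{|A|}^2}\le\frac{16}{\ell^5}\sum_{A\not\ni i}Y_{A+i}\le\frac{16}{\ell^3}\le\frac1{\ell^2}.$$
The final vector contributes
$$\frac n{r^2}\Big\|\frac1N\sum_t\partial_i^t\Big\|^2\le\frac{Y_i}m\le\frac1{\ell^2}.$$
The total is therefore at most $2/\ell^2$ on $\mathcal G$.

**Step 3: indistinguishability.** Define a hybrid transcript law. It uses the real mean as long as the running total, including the current entry, is at most $2/\ell^2$. Afterwards it uses the null mean. By Step 2, it is within total variation $e^{-\ell}$ of the real law.

Between the hybrid and null laws, the total is always at most $2/\ell^2$. In either direction, the log-likelihood ratio equals half this total plus a martingale with conditionally Gaussian increments whose variances sum to the total. It therefore exceeds $\ell^{-2}+2/\sqrt\ell\le1/4$ with probability at most $e^{-\ell}$.

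So the real and null transcripts are $(\frac14,3e^{-\ell})$-indistinguishable, and the additive term is $2e^{-\ell}$ when bounding a real probability by a null one. Two datasets differing in record $i$ share the same null run. Passing through it gives $(\frac12,6e^{-\ell})$-indistinguishability. ∎

### A.4 Proof of Proposition 2

Translate so that $x^\star=0$. With $g$ from (F4), define
$$G(x;s)=F(x;s)-F(0;s)-\langle g(s)-\bar g,x\rangle.$$
On $\mathcal X$, this function is convex, $3L$-Lipschitz and nonnegative. It vanishes at $0$ and has mean $f(x)-f^\star$. Put
$$G_w(x)=\frac1n\sum_jw_jG(x;S_j),\qquad e(w)=\frac1n\sum_jw_j\big(g(S_j)-\bar g\big),$$
so that $f_w(x)-f_w(0)=G_w(x)+\langle e(w),x\rangle$.

Fix the round $t$. For $0\le h\le k$, let $\mathcal E_h$ be the event that its state is admissible and $\sum_ja_j\le(\ell-h)n$. Given an admissible state, draw a set with rates $p^{k-h}q_j$, and let $w^h$ give each selected index the reciprocal of its rate. By Lemma 1, $\xi\circ w^{h+1}/p$ has the same conditional law as $w^h$. Define
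$$M_h=\mathbb E\big[\mathbf 1_{\mathcal E_h}\|T_h(w^h)\|^2\big].$$
We have $M_0\le D^2$, and we must show that $M_k\le4r^2$.

**Step 1: typical weights.** Call $w$ *typical* if $\|e(w)\|\le\nu$ and $\|w\|\le n\nu/L$. We claim that
$$\Pr(\mathcal E_0\text{ holds and }w^h\text{ is not typical})\le e^{-\ell}.\tag{8}$$

Condition on the data and on a state in $\mathcal E_0$. At most $\ell\sqrt n$ indices are retired. Each weight is at most $\sqrt n/(qp^k)\le n\nu/L$, and $\sum_j\mathbb E(w^h_j)^2\le\ell n/(qp^k)$.

Greedy coloring splits the non-retired indices into at most $m$ classes, within each of which the weights are independent. Apply (F3) with $u=2\ell$ to each class. For any fixed vectors $v_j$ of norm at most one, this gives
$$\Big\|\sum_{j\text{ not retired}}(w_j^h-1)v_j\Big\|\le\frac{Cm\ell\sqrt n}{qp^k}=\frac C\ell\cdot\frac{n\nu}L$$
except with probability $me^{-2\ell}$. We use this once with $v_j=(g(S_j)-\bar g)/(2L)$ and once with the standard basis of $\mathbb R^n$.

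Unconditionally, (F3) also gives $\|\frac1n\sum_j(g(S_j)-\bar g)\|\le CL\ell/\sqrt n$ except with probability $e^{-2\ell}$. Removing the retired indices changes this average by at most $2L\ell/\sqrt n$. For large $C_0$, these bounds prove (8).

**Step 2: one regularized step.** Fix $h<k$. Write $w=w^{h+1}$, $u=\xi\circ w/p$, $Q=Q_h(u)$ and $y=T_{h+1}(w)=\mathbb E_\xi Q$. Let
$$v^2=\mathbb E_\xi\big[\|Q\|^2+\|T_h(u)\|^2\big].$$
Comparing the objective that defines $Q$ with its value at $0$ gives
$$G_u(Q)+\langle e(u),Q\rangle+2\nu\|Q-T_h(u)\|\le2\nu\|T_h(u)\|.$$
If $u$ is typical, it follows that
$$G_u(Q)+\nu\|Q\|\le4\nu\|T_h(u)\|.\tag{9}$$
Since $G_u\ge0$, (8) and (9) imply $\mathbb E[\mathbf 1_{\mathcal E_h}v^2]\le17M_h+D^2e^{-\ell}$. Put
$$\eta=\sqrt m\,\nu\,\big(M_h+nD^2e^{-\ell}\big),$$
so that $\sqrt m\,\nu\,\mathbb E[\mathbf 1_{\mathcal E_h}v^2]=O(\eta)$. All $O(\cdot)$ constants in this proof are absolute.

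**Step 3: stability of the average.** For $J\subset[n]$, let $y^{-J}=\mathbb E_\xi[Q\mid\xi_J=0]$. This equals $T_{h+1}$ evaluated with the weights in $J$ set to zero. Also let $y^{+j}=\mathbb E_\xi[Q\mid\xi_j=1]$.

Write $Q=\sum_BQ^{(B)}$ for the orthogonal Hoeffding decomposition in $\xi$. By Jensen's inequality, conditioning on an event of probability $\pi$ that depends only on $\xi_J$ moves the mean by a vector of squared norm at most
$$\frac1\pi\sum_{\emptyset\ne B\subset J}\mathbb E_\xi\|Q^{(B)}\|^2.$$
We have $\Pr(\xi_{\mathcal N_j}=0)\ge\frac12$ and $\Pr(\xi_j=1)=\frac1{2m}$. A nonempty set $B$ lies in at most $m$ of the sets $\mathcal N_j$. Hence
$$\sum_j\|y^{-j}-y\|^2,\quad\sum_j\|y^{-\mathcal N_j}-y\|^2,\quad\sum_j\|y^{+j}-y\|^2\ \le\ 2mv^2.\tag{10}$$
Also $\|y\|\le v$ and $\|y^{-j}\|,\|y^{-\mathcal N_j}\|\le\sqrt2\,v$.

Define $\phi(x;s)=\|x\|\,G(x;s)\ge0$. It is $12Lv$-Lipschitz on $\mathcal X\cap2v\mathbb B$. Consider a sum $\frac1n\sum_j\gamma_j\phi(y;s_j)$, where the $s_j$ are arbitrary and $\gamma$ is either the all-ones vector or a typical $w$. By (10) and Cauchy–Schwarz,
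$$\text{replacing $y$ by $y^{-j}$, or by $y^{-\mathcal N_j}$, in each term $j$ changes the sum by }O(\sqrt m\,\nu v^2).\tag{11}$$
Even for atypical weights, all these sums are at most $3n\nu D^2$. By (8), atypical weights therefore contribute $O(\eta)$ to their expectations on $\mathcal E_h$.

**Step 4: the weighted empirical loss of $y$.** Convexity gives
$$\mathbb E_\xi[u_jG(Q;S_j)]=w_j\,\mathbb E_\xi[G(Q;S_j)\mid\xi_j=1]\ge w_jG(y^{+j};S_j).$$
For typical $w$, (10) then yields $G_w(y)\le\mathbb E_\xi G_u(Q)+O(\sqrt m\,\nu v)$. By (9), typical $u$ contribute at most $4\nu v$ to this expectation. In all cases $G_u(Q)\le3n\nu D$. Multiplying by $\|y\|\le\min\{v,D\}$ and using (8), we obtain
$$\mathbb E\big[\mathbf 1_{\mathcal E_h}\|y\|\,G_w(y)\big]=O(\eta).\tag{12}$$

**Step 5: passing to the population.** Let $S_j'$ be an independent copy of $S_j$. Define the *reduced state* to consist of $(a_i)_{i\ne j}$ and the members of $\mathcal K$ avoiding $j$. It is a function of the node values for sets $A\not\ni j$. By Lemma 1, the conditional law of $y^{-j}$ depends only on the reduced state and on $(S_i)_{i\ne j}$.

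If the reduced state is admissible and $\sum_{i\ne j}a_i\le(\ell-h-1)n$, let $\psi_j(s)$ be the expectation of $\phi(y^{-j};s)$ under that law. Otherwise let $\psi_j(s)=0$. Then $0\le\psi_j\le3LD^2$. Proposition 1 and the exchangeability of $S_j$ and $S_j'$ give
$$\mathbb E\,\psi_j(S_j')\le e^{1/2}\,\mathbb E\,\psi_j(S_j)+18LD^2e^{-\ell}.$$
The event in the definition of $\psi_j$ contains $\mathcal E_{h+1}$. Since $a_j\le n$, it implies $\mathcal E_h$ unless the full state is inadmissible, which has probability at most $e^{-\ell}$. As $L\le n\nu$,
$$\mathbb E[\mathbf 1_{\mathcal E_{h+1}}\phi(y^{-j};S_j')]\le2\,\mathbb E[\mathbf 1_{\mathcal E_h}\phi(y^{-j};S_j)]+O(\eta).\tag{13}$$

We now combine these estimates:
$$\begin{aligned}
\mathbb E\big[\mathbf 1_{\mathcal E_{h+1}}\|y\|(f(y)-f^\star)\big]
&\le\frac1n\sum_j\mathbb E[\mathbf 1_{\mathcal E_{h+1}}\phi(y^{-j};S_j')]+O(\eta)&&\text{by (11)}\\
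&\le\frac2n\sum_j\mathbb E[\mathbf 1_{\mathcal E_h}\phi(y^{-\mathcal N_j};S_j)]+O(\eta)&&\text{by (13), (11)}\\
&\le\frac2n\sum_j\mathbb E[\mathbf 1_{\mathcal E_h}w_j\,\phi(y^{-\mathcal N_j};S_j)]+O(\eta)\\
&\le2\,\mathbb E\big[\mathbf 1_{\mathcal E_h}\|y\|G_w(y)\big]+O(\eta)=O(\eta)&&\text{by (11), (12).}
\end{aligned}$$
For the third line, condition on the data and the state. If $j$ is not retired, then $w_j$ has mean one and is independent of $y^{-\mathcal N_j}$, by property 3 of Lemma 1. The retired indices contribute at most $6L\ell v^2/\sqrt n\le6\nu v^2$ to the average.

**Step 6: contraction.** Condition (3) implies $\|y\|(f(y)-f^\star)\ge\alpha(\|y\|^2-r^2)$. Thus $M_{h+1}\le r^2+O(\eta/\alpha)$. Recall that $\alpha=m\nu n^\zeta$. For large $C_0$, the factor $m^{-1/2}$ in $\eta/\alpha$ absorbs the absolute constant, and $nD^2e^{-\ell}\le r^2$. Hence
$$M_{h+1}\le\tfrac32r^2+\tfrac12n^{-\zeta}M_h.$$
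Iterating gives $M_k\le3r^2+n^{-\zeta k}D^2\le4r^2$. ∎

### A.5 Proof of Theorem 1

Privacy follows from Proposition 1, since $6e^{-\ell}\le\delta$.

By Proposition 2 and Markov's inequality, with probability at least $0.9$,
$$\frac1N\sum_tV_t\mathbf 1_{\mathcal E(t)}\le40r^2.\tag{14}$$
Assume (14) and the event $\mathcal G$ of Appendix A.3. Let $\Psi_t=\sum_je^{Y_j(t)}$, so $\Psi_0=n$. The levels used in round $t$ satisfy $a_j\le e\cdot e^{Y_j(t-1)}$. Non-retired indices also satisfy $e^{Y_j(t-1)}\le e\,a_j$, and retired indices receive no charge. Since $c_j(t)\le1$, inequality (4) gives, on $\mathcal E(t)$,
$$\Psi_t-\Psi_{t-1}\le2e\sum_ja_jc_j(t)\le\frac{6nV_t}{Nr^2}.$$

The event $\mathcal E(1)$ always holds. If $\mathcal E(1),\dots,\mathcal E(t)$ hold, then (14) gives $\Psi_t\le241n$. The next levels thus sum to at most $241en\le(\ell-k)n$, so $\mathcal E(t+1)$ holds. By induction, every $\mathcal E(t)$ holds, and
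$$\Big\|\frac1N\sum_t\mu_t-x^\star\Big\|^2\le\frac1N\sum_tV_t\le40r^2.$$

The final noise has norm at most $4r\sqrt{d/n}$ with probability at least $15/16$. Projection does not increase the distance to $x^\star$. The total failure probability is at most $0.1+e^{-\ell}+1/16<1/4$. ∎

## B Proof of Theorem 2

We may decrease $\delta$ to at most $n^{-2}$ and $\beta$ to at most $1/(n+d)$, which changes only logarithms.

**Privacy.** Each record is used in one step. Given the earlier outputs, that step is $(\varepsilon,\delta)$-DP. This follows from [ALD21], from Theorem 1 with (F2), from (F1), or from the Laplace mechanism with its budget divided among the pairs of candidates.

If $n_1<100$, we return $x_0$ instead. In that case $n\varepsilon=\widetilde O(1)$, and the claimed bound follows from $f(x_0)-f^\star\le LD$ and (2). From now on, assume $n_1\ge100$.

**A good candidate exists.** The first candidate satisfies (1) with probability at least $1-\beta/3$. This suffices if $\kappa>2$. It also suffices if $d\le n\varepsilon$, since the first entry of the minimum is then the smallest.

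Suppose $\kappa\le2$ and $d>n\varepsilon$. Let $\alpha$ be the slope for sample size $n_1$. Assumption 1 implies (3) for all
$$r\ge r_0:=(\kappa\alpha/\lambda)^{1/(\kappa-1)},$$
and (3) is vacuous for $r=D$. Since $\alpha\ge2L/\sqrt{n_1}$, inequality (2) gives $r_0\ge Dn_1^{-b}$. So the grid contains a valid radius $r\le2r_0$. As $2\zeta'/(\kappa-1)\le\zeta$, the corresponding $R$ satisfies
$$LR\le\Big(\frac{L^\kappa}\lambda\Big)^{\frac1{\kappa-1}}\,\widetilde O\big(n^\zeta\sqrt d\,(n\varepsilon)^{-\kappa^\star/2}\big).$$

By Theorem 1, each repetition at this radius has $\|z-x^\star\|\le R$ with probability at least $3/4$. Then $f(z)-f^\star\le LR$, which is the third entry of the minimum.

Given this event, (F1) and Markov's inequality show that with probability at least $2/3$, the second output has excess loss $LR\cdot\widetilde O(\sqrt d/(n\varepsilon))$. Here we used $n^{-1/2}\le\sqrt d/(n\varepsilon)$. This is the second entry of the minimum. The repetitions are independent, so one of them achieves both bounds with probability at least $1-\beta/3$.

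**Selection.** There are $\widetilde O(1)$ candidates, and they are independent of the third part of the sample. Each estimated ratio is the mean of a variable in $[-L,L]$. With probability at least $1-\beta/3$, all estimates therefore have error at most
$$\chi=\widetilde O\big(L/\sqrt n+L/(n\varepsilon)\big).$$
The best candidate $z'$ has all its estimates at most $\chi$, and hence so does the selected candidate $z$. Write $\Delta'\le\Delta$ for their excess losses. By growth,
$$\Delta\le\Delta'+2\chi\|z-z'\|\le\Delta'+4\chi(\kappa\Delta/\lambda)^{1/\kappa}.$$
Thus either $\Delta\le2\Delta'$ or $\Delta\le(8\chi)^{\kappa^\star}(\kappa/\lambda)^{1/(\kappa-1)}$. The latter is within the claimed bound in each of the cases above. ∎

## C Proof of Theorem 3

### C.1 The hard instances

We use two facts about lattices. Let $\varphi_\sigma$ be the density of $\mathsf N(0,\sigma^2I_d)$.

* There is an absolute $c_1\in(0,1]$ such that every $\mathbb R^d$ contains a self-dual lattice with minimum distance at least $c_1\sqrt d$ (Conway–Thompson; [MH73, Chapter II, §9]).
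* If the dual of a lattice $\Lambda$ has minimum distance at least $u$, and $\sqrt{2\pi}\,\sigma\ge\sqrt d/u$, then $\det(\Lambda)\sum_{z\in\Lambda}\varphi_\sigma(x-z)\in[1-2^{-d},1+2^{-d}]$ for all $x$ ([MR07, Lemma 3.2] and Poisson summation).

Let $\tau=1/\sqrt{dn}$, and let $\Lambda$ be the self-dual lattice scaled by $c_1\tau$. Its minimum distance is at least $\rho:=c_1^2/\sqrt n$, and
$$\det(\Lambda)\sum_{z\in\Lambda}\varphi_\sigma(x-z)\in[\tfrac12,\tfrac32]\qquad\text{for all $x$ and all }\sigma\ge\tau/\sqrt2.\tag{15}$$

Let $Z\subset3\mathbb B$ be any finite $\rho$-separated set. For a probability vector $\omega$ on $Z$, write $\bar z_\omega=\sum_z\omega_zz$. Define
$$F(x;s)=\min_\omega\Big\{\sum_{z\in Z}\omega_z\|z\|^2+8\|x-\bar z_\omega\|\Big\}-2\langle s,x\rangle,\qquad s\in5\mathbb B.$$
This loss is convex and $18$-Lipschitz. Suppose $\mathbb ES=z\in Z$. Then
$$f(x)+\|z\|^2\ge\min_\omega\Big\{\sum_{z'}\omega_{z'}\|z'-z\|^2+2\|x-\bar z_\omega\|\Big\},$$
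and both sides vanish at $x=z$. The sum is at least $\rho\|\bar z_\omega-z\|$ by separation, and at least $\|\bar z_\omega-z\|^2$ by Jensen's inequality. With $t=\|x-z\|$, we obtain
$$f(x)-f^\star\ge\max\big\{\rho t,\ \min(t,t^2)\big\}.\tag{16}$$

Take the domain $R_0\mathbb B$, where $R_0=3\rho^{-(2-\kappa)/(\kappa-1)}$. For $t\le2R_0$, the right side of (16) is at least $\rho^{2-\kappa}t^\kappa/6$. So the loss $F(R_0x;s)/R_0$ on $\mathbb B$ is $18$-Lipschitz and has $(\frac16,\kappa)$-growth.

The radius $R_0$ equals $n^{\kappa^\star/2-1}$ up to a factor depending on $\kappa$. It therefore suffices to show that the worst-case expected excess loss $\mathcal R$ of any private algorithm $\mathsf A$ on the unscaled problems satisfies
$$\mathcal R\ge c\Big(\frac1n+\frac{\min\{d,n^2\}}{n^2}\Big).\tag{17}$$

For the first term, take $Z=\{\pm\frac\rho2e_1\}$ and samples in $\{\pm e_1\}$ with these means. The two $n$-sample laws have Kullback–Leibler divergence at most $3n\rho^2/4\le3/4$. Le Cam's method and (16) give $\mathcal R\ge c\rho^2$.

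This proves (17) unless $\min\{d,n^2\}\ge C_1n$ for a large absolute constant $C_1$. We now assume that inequality and take $Z=\Lambda\cap3\mathbb B$.

### C.2 Reduction from Gaussian mean estimation

Let $v\sim\mathsf N(0,I/d)$ and, given $v$, let $X_1,\dots,X_n$ be i.i.d. $\mathsf N(v,I/d)$. Define a mean estimator $\mathsf M$ as follows. Draw one vector $\xi\sim\mathsf N(0,\tau^2I)$ and put $S_i=X_i+\xi$. Run $\mathsf A$ on the projections of the $S_i$ onto $5\mathbb B$, and project its output onto $3\mathbb B$. Then $\mathsf M$ is $(1,\delta)$-DP.

Compare this with the *lattice experiment*. Given $v$, draw $z\in\Lambda$ with probability proportional to $\varphi_\tau(z-v)$, and then draw the $S_i$ i.i.d. from $\mathsf N(z,I/d)$.

In both experiments, the residuals $S_i-\bar S$ have the same law and are independent of the sample mean $\bar S$. Given $v$, the density of $\bar S$ in the first experiment is $\varphi_{\sqrt2\tau}(x-v)$. In the lattice experiment it is
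$$\frac{\sum_z\varphi_\tau(z-v)\varphi_\tau(x-z)}{\sum_z\varphi_\tau(z-v)}=\varphi_{\sqrt2\tau}(x-v)\,\frac{\sum_z\varphi_{\tau/\sqrt2}\big(z-\frac{x+v}2\big)}{\sum_z\varphi_\tau(z-v)}.$$
By (15), the two laws of $(S_1,\dots,S_n)$ have densities within a factor $3$ of each other.

In the lattice experiment, let $\mathcal H$ be the event that $\|z\|\le3$ and $\|S_i-z\|\le2$ for all $i$. Gaussian concentration, the density comparison, and $\|z\|\le\|\bar S\|+\|\bar S-z\|$ give $\Pr(\mathcal H^c)\le(n+4)e^{-d/2}$.

Given $z$ and $\mathcal H$, the samples are i.i.d. in $5\mathbb B$ with mean $z\in Z$. By (16), $\|\mathsf M-z\|^2$ is at most six times the excess loss of $\mathsf A$. The fourth moment of $\|\mathsf M-\bar S\|$ is bounded by a constant. By Cauchy–Schwarz and $d\ge C_1n$, the event $\mathcal H^c$ thus contributes $O(1/n)$ to $\mathbb E\|\mathsf M-\bar S\|^2$.

Since $\mathbb E\|\bar S-z\|^2=1/n$, the lattice experiment has $\mathbb E\|\mathsf M-\bar S\|^2\le12\mathcal R+C/n$. Transferring this bound to the first experiment gives
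$$\Delta^2:=\mathbb E\|\mathsf M-v\|^2\le72\,\mathcal R+C/n.\tag{18}$$

### C.3 Fingerprinting

Suppose $\Delta\le1/4$, and let $U_i=\langle\mathsf M-v,X_i-v\rangle$. The posterior mean of $v$ is $\hat v=n\bar X/(n+1)$. It satisfies $\mathbb E\|v-\hat v\|^2=1/(n+1)$ and $\mathbb E\|\mathsf M-\hat v\|^2\le\Delta^2$. Using $\mathbb E\|\bar X\|^2\le2$,
$$\sum_i\mathbb EU_i=n\Big(\frac1{n+1}+\frac{\mathbb E\langle\mathsf M-\hat v,\bar X\rangle}{n+1}\Big)\ge\frac n{n+1}\big(1-\sqrt2\,\Delta\big)\ge0.32.$$

Let $\mathsf M'$ be the output when $X_i$ is replaced by a conditionally independent copy, and put $U_i'=\langle\mathsf M'-v,X_i-v\rangle$. Then $\mathbb EU_i'=0$ and $\mathbb E|U_i'|\le\Delta/\sqrt d$. Both $|U_i|$ and $|U_i'|$ are at most $(3+\|v\|)\|X_i-v\|$, which has mean at most $4$.

Condition on $v$ and all the samples, and apply privacy to the positive and negative parts separately. This gives
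$$\mathbb EU_i\le\frac{e-e^{-1}}2\,\mathbb E|U_i'|+8\delta\le\frac{1.2\,\Delta}{\sqrt d}+8\delta.$$
Summing over $i$ and using $n\delta\le1/100$ yields $\Delta\ge\sqrt d/(5n)$.

In all cases, then, $\Delta^2\ge\min\{d,n^2\}/(25n^2)$. For $C_1$ large, this and (18) prove (17). ∎
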